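\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Control Variates Cannot Accelerate Unbiased Haar Subspace Descent\\ with Short Steps in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic subspace descent minimizes a $\lambda$-smooth function on $\R^d$ using $\ell$ random directional derivatives per iteration. For condition number $\kappa$ it reaches relative error $\eps$ after $O(d\kappa\log(1/\eps))$ derivatives. Kozak, Becker, Doostan and Tenorio proposed a control variate to speed it up. We study all control variates at once: they may be computed in any way from adaptively chosen function values and directional derivatives, all of which are counted. We assume that the subspaces are Haar distributed, that the control variate and the step size are fixed before the subspace is drawn, and that step sizes are at most $2/\lambda$. For large $d$, small $\eps$ and $\kappa\ge4$, we prove that the optimal number of queries on quadratics is
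\[
\Theta\big(\min\{d\kappa\log(1/\eps),\ d^2+\ell\kappa\log(1/\eps)\}\big).
\]
Thus, when $d\ge\kappa\log(1/\eps)$, no control variate gains more than a constant factor in the worst case. Until the budget reaches order $d^2$, step sizes between those of subspace descent and gradient descent are worse than both, by a factor that we determine up to its logarithm and that can be nearly $\sqrt{d/\ell}$.
\end{abstract}

\section{Introduction}

This paper concerns the cost of solving
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ is $\gamma$-strongly convex with a $\lambda$-Lipschitz gradient, and $\kappa=\lambda/\gamma$. A \emph{query} returns one function value or one directional derivative, so a full gradient costs $d$ queries. We study the iteration
\begin{equation}\label{eq:scheme}
x_{k+1}=x_k-\alpha_k\big[h_k+P_kP_k^\top(\nabla f(x_k)-h_k)\big].
\end{equation}
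The sketch $P_k\in\R^{d\times\ell}$ is random, with $P_k^\top P_k=(d/\ell)I$ and $\E P_kP_k^\top=I$. The control variate $h_k$ is a prediction of $\nabla f(x_k)$. Whatever the prediction, the bracket is an unbiased estimate of the gradient, and its mean-square error is $(d/\ell-1)\norm{\nabla f(x_k)-h_k}^2$.

Kozak, Becker, Doostan and Tenorio \cite{KBDT} analyze two instances of \eqref{eq:scheme}. Stochastic subspace descent (SSD) has $h_k=0$. With $\alpha_k=\ell/(d\lambda)$ it satisfies \cite[\S2.1]{KBDT}
\begin{equation}\label{eq:ssd}
\E f(x_k)-f_*\le\Big(1-\frac{\ell}{d\kappa}\Big)^k(f(x_0)-f_*),
\end{equation}
so relative error $\eps$ costs $O(d\kappa\log(1/\eps))$ queries. Their variance reduced method (VRSSD) has $h_k=\eta_k\nabla f(\tilde x)$. Here $\tilde x$ is a snapshot renewed every $m$ iterations, and the weight $\eta_k$ is either $1$ or the scalar that minimizes the variance. They present this as a way to improve the rate of SSD. We ask how much the best possible $h_k$ could gain.

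\paragraph{What a control variate might gain}
Noise forces SSD to take steps $d/\ell$ times shorter than those of gradient descent, which cancels its saving per iteration. A good prediction might allow the longer step at the lower price, and there is reason to hope for one. On a quadratic, $T$ gradient steps of length $1/\lambda$ are reproduced to constant accuracy by a polynomial of degree $O(\sqrt T)$ in the Hessian \cite{SV}. The noiseless path can therefore be forecast from far fewer than $T$ gradients.

\paragraph{Why it does not}
The correction that removes the bias of $h_k$ pushes the iterate in a new random direction. The response of the gradient to that push is unknown, so it spoils the next prediction, which in turn causes a larger push. We prove that in the worst case no use of queries breaks this loop cheaply. To keep the error from growing, a method must spend order $d$ queries for each unit of $\lambda\sum_k\alpha_k$. SSD already spends exactly $d$.

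\subsection{Related work}

\paragraph{Control variates for sketched gradients}
VRSSD adapts SVRG \cite{SVRG} to objectives that are not finite sums. SEGA \cite{SEGA} also has the form \eqref{eq:scheme}, and updates $h_k$ by projecting onto the latest measurements. Accelerated variants \cite{SEGA,HKR} add momentum and so leave this form. These works give upper bounds for particular choices of $h_k$.

\paragraph{Lower bounds}
For unrestricted algorithms with exact function values, Dorn et al.\ \cite{Dorn} prove a lower bound of order $d\min\{d,\sqrt\kappa\}$ on quadratics. For fixed $\kappa>1$ they also prove one of order $d\log(1/\eps)$ on general functions. In the matrix-vector model, order $\sqrt\kappa\log(1/\eps)$ products are necessary \cite{DEM}. No bound for unrestricted algorithms can answer our question, because accelerated methods need only $O(d\sqrt\kappa\log(1/\eps))$ queries \cite{NS}.

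Bounds linear in $\kappa$ are known for first-order methods whose coefficients are stationary and oblivious \cite{AS}. A lower bound for zeroth-order SGD with any constant step size appears in \cite{ZO}. These results fix the form of the gradient estimate. We know of no earlier lower bound that covers arbitrary control variates and arbitrary additional queries.

\paragraph{Control under uncertainty}
Our main inequality resembles the data-rate theorem \cite{TM}, in which stabilization requires information at a rate set by the unstable modes. The feedback between noise and uncertainty recalls the uncertainty threshold principle \cite{AKG} and its nonlinear extension \cite{DPRZ}. We use these only as analogies. Gaussian hard instances and conditioning on adaptive linear measurements are standard tools; see \cite{TWW,SER,KW}, and \cite{Dorn} for a Wishart version.

\subsection{Structure of this document and contributions}

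Section~\ref{sec:any} shows that the exponent in \eqref{eq:ssd} is optimal up to a constant for the first $cd^2$ queries, among all methods \eqref{eq:scheme} with Haar sketches and step sizes at most $2/\lambda$. It also determines the complexity of this class on quadratics. Section~\ref{sec:mid} proves a stronger lower bound for intermediate step sizes, and shows that VRSSD nearly attains it. Section~\ref{sec:examples} gives examples that mark the limits of the results. Proofs are in the Appendix.

We write $\rho=d/\ell$. Norms are Euclidean or operator norms unless marked otherwise. The letters $c,C,d_0,\eps_0$ denote positive absolute constants. We have not tried to optimize them.

\section{Main results}

\subsection{Arbitrary control variates}\label{sec:any}

\begin{assumptions}\label{ass}
A \emph{method} runs \eqref{eq:scheme} with a fixed $\ell\in\{1,\dots,d\}$ as follows.
\begin{enumerate}
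\item[(A0)] $P_kP_k^\top$ is $\rho$ times the orthogonal projector onto a uniformly random $\ell$-dimensional subspace. The sketches are independent of each other and of the method's random seed. Observing $P_k^\top\nabla f(x_k)$ costs $\ell$ queries.
\item[(A1)] Before each iteration the method may make any finite number of further queries, adaptively, at any points and in any directions. It then chooses $h_k$ and $\alpha_k$, and only afterwards sees $P_k$. Every choice is a Borel function of the seed and of everything seen so far.
\item[(A2)] $0\le\alpha_k\le2/\lambda$.
\end{enumerate}
\end{assumptions}

These assumptions cover SSD and SEGA with Haar sketches and step sizes obeying (A2). They cover VRSSD with either weight, since the optimal weight needs only one more derivative, along $\nabla f(\tilde x)$. The option of restarting VRSSD from a random inner iterate is also covered: draw its index in advance and end the epoch there. Predictions by extrapolation, Krylov methods, quasi-Newton models or regression on all past data are allowed too. Taking $h_k=\nabla f(x_k)$ gives gradient descent.

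Let $\mathcal Q$ be the set of quadratics on $\R^d$ whose Hessian has its spectrum in $[\gamma,\lambda]$. Let $N_k\ge k\ell$ be the number of queries made by the time $x_k$ is formed, and put
\[
t_k=\sum_{j<k}\alpha_j,\qquad \Err_k=\frac{f(x_k)-f_*}{f(x_0)-f_*}.
\]

\begin{theorem}[Lower bound for every control variate]\label{thm:main}
Let $d\ge d_0$ and $\kappa\ge4$. For every method satisfying \textup{(A0)--(A2)} there are $f\in\mathcal Q$ and $x_0$ such that, with probability at least $9/10$, both of the following hold.
\begin{enumerate}
\item[(i)] $\Err_k\ge c\exp(-4\gamma t_k)$ for all $k$.
\item[(ii)] $\Err_k\ge c\exp(\lambda t_k-CN_k/d)$ for all $k$ with $N_k\le cd^2$.
\end{enumerate}
On this event,
\begin{equation}\label{eq:main}
\Err_k\ge c\exp\Big(-\frac{4CN_k}{d\kappa}\Big)\qquad\text{for all $k$ with }N_k\le cd^2 .
\end{equation}
\end{theorem}

Part (i) says that progress requires a large sum of step sizes. Part (ii), the main point, says that this sum must be paid for in queries. For comparison, \eqref{eq:ssd} gives $\E\,\Err_k\le\exp(-N_k/(d\kappa))$ with no control variate at all. The hard quadratics all have their minimizer at the origin, so the theorem holds even for a method that is told the minimizer.

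Part (ii) also limits the step size. Suppose that $\alpha_k=\alpha$ and $N_k\le3\ell k+d$, as for VRSSD with $m\ge d/\ell$. If $\lambda\alpha\ge6C\ell/d$, then $\Err_k$ is at least a constant times $e^{\lambda\alpha k/2}$ throughout the first $cd^2$ queries. For such $m$, the restriction $\lambda\alpha<\ell/d$ in \cite[\S2.2]{KBDT} can therefore be relaxed by at most a constant factor without causing this growth.

Let $N_*(\eps)$ be the least $N$ with the following property. Some method satisfying (A0)--(A2) produces, for every $f\in\mathcal Q$ and every non-optimal $x_0$, with probability at least $1/2$, an iterate with $N_k\le N$ and $\Err_k\le\eps$.

\begin{corollary}[Complexity on quadratics]\label{cor:complexity}
For $d\ge d_0$, $1\le\ell\le d$, $\kappa\ge4$ and $\eps\le\eps_0$,
\[
N_*(\eps)=\Theta\big(\min\{d\kappa\log(1/\eps),\ d^2+\ell\kappa\log(1/\eps)\}\big),
\]
with absolute implied constants.
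\end{corollary}

The first term is the cost of SSD. The second is the cost of reading the whole Hessian, after which $h_k=\nabla f(x_k)$ is free. Up to constants, nothing is better than the better of these two plans.

The difficulty in proving (ii) is that a burst of queries can make the prediction error exactly zero for a while, so this error cannot serve as a potential. We use instead
\[
\dist\big(x_k,(A+\lambda I)W\big),
\]
where $A$ is the unknown part of the Hessian and $W$ is a low-dimensional subspace containing, approximately, every vector on which the action of $A$ is known. When $x_k$ is near $W$, a gradient step multiplies this quantity by about $1+\lambda\alpha_k$. When $x_k$ is far from $W$, the prediction is poor and the resulting noise supplies nearly the same growth. A batch of $cd$ queries can reduce the potential by only a constant factor.

\subsection{Step sizes between those of SSD and gradient descent}\label{sec:mid}

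VRSSD appears to interpolate between SSD, with $\lambda\alpha=\ell/d$, and gradient descent, with $\lambda\alpha=1$. The two ends have the same worst-case cost up to constants. The next theorem shows that the range between them is worse.

\begin{theorem}[Cost of intermediate step sizes]\label{thm:mid}
Let $d\ge d_0$, $\kappa\ge4$ and $2\le\mu\le\sqrt{d/\ell}$. Suppose that a method satisfies \textup{(A0)} and \textup{(A1)}, and that always
\[
\mu\,\ell/d\le\lambda\alpha_k\le1/\mu .
\]
Then there are $f\in\mathcal Q$ and $x_0$ such that, with probability at least $9/10$,
\[
\Err_k\ge c\exp\Big(-C\,\frac{\log\mu}{\mu}\cdot\frac{N_k}{d\kappa}\Big)\qquad\text{for all $k$ with }N_k\le cd^2 .
\]
\end{theorem}

For a constant step size, we may take $\mu$ to be the ratio to the nearer end,
\begin{equation}\label{eq:mu}
\mu=\min\{\lambda\alpha d/\ell,\ 1/(\lambda\alpha)\},
\end{equation}
provided this is at least $2$. Reaching a small error $\eps$ then takes at least order $\min\{(\mu/\log\mu)\,d\kappa\log(1/\eps),\,d^2\}$ queries. The penalty is largest at $\lambda\alpha=\sqrt{\ell/d}$.

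The plain snapshot matches this up to the factor $\log\mu$. The step sizes below are larger than those allowed in \cite{KBDT}. The proof follows the usual pattern for nonconvex SVRG \cite{Reddi}.

\begin{proposition}[VRSSD is nearly optimal at these step sizes]\label{prop:upper}
Let $f$ be $\gamma$-strongly convex with $\lambda$-Lipschitz gradient. Assume \textup{(A0)}, let $\ell/d\le\lambda\alpha\le1$, and define $\mu$ by \eqref{eq:mu}. Run \eqref{eq:scheme} with step size $\alpha$ and $h_k=\nabla f(x_{m\lfloor k/m\rfloor})$, where $m=\max\{1,\lfloor1/(4\lambda^2\alpha^2\rho)\rfloor\}$. Then each epoch of $m$ iterations costs at most $2d$ queries, and
\[
\E\,\Err_{sm}\le\Big(1-\frac1{32\mu\kappa}\Big)^s\qquad\text{for all }s\ge0 .
\]
\end{proposition}

\section{Examples}\label{sec:examples}

Corollary~\ref{cor:complexity} shows that a restriction like $N_k\le cd^2$ is needed on quadratics. Here we examine the other hypotheses.

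\subsection{Long steps}
Some bound like (A2) is necessary. With $h_k=\nabla f(x_k)$ and Chebyshev step sizes \cite{Young}, some of which have order $1/\gamma$, the iteration reaches error $\eps$ on $\mathcal Q$ with $O(d\sqrt\kappa\log(1/\eps))$ queries.

\subsection{Coordinate sketches}
Theorem~\ref{thm:main} fails if the columns of $P_k/\sqrt\rho$ are $\ell$ distinct random coordinate vectors and $\ell^2\le d/2$. First use additional queries to run an accelerated method, obtaining an accurate point $z$ at cost $O(d\sqrt\kappa\log(1/\eps))$. Then take two iterations with $h_k=(x_k-z)/\alpha_k$, so that
\[
x_{k+1}-z=P_kP_k^\top\big(x_k-z-\alpha_k\nabla f(x_k)\big).
\]
The vector $x_1-z$ is supported on the first set of coordinates. With probability at least $1-\ell^2/d$ the second set misses the first, and then $\norm{x_2-z}\le\alpha_1\rho\norm{\nabla f(x_1)}$. The method can make this as small as it likes by computing $\nabla f(x_1)$ and choosing $\alpha_1$ small.

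Coordinate noise can thus be confined to a rare event. The concentration of Haar sketches, listed as an advantage in \cite{KBDT}, is what rules this out under (A0).

\subsection{Choices made after the sketch is drawn}
The experiments in \cite{KBDT} use a line search, and they estimate the optimal weight from the current sketch. Both choices depend on $P_k$, so our theorems do not cover them. They also give up unbiasedness. For example, at a snapshot with gradient $g$, the estimated weight is $\hat\eta=\norm{P^\top g}^2/\norm g^2$, which is $\rho$ times a $\mathrm{Beta}(\ell/2,(d-\ell)/2)$ variable. The resulting direction $p=PP^\top g-\hat\eta(PP^\top-I)g$ has
\[
\frac{\E\ip gp}{\norm g^2}=\E[2\hat\eta-\hat\eta^2]=1-\frac{2(d-\ell)}{\ell(d+2)} .
\]
For $\ell=1$ and $d>4$ this is negative, so the mean step points uphill.

\section{Conclusions}

Under (A0)--(A2), and with a budget below order $d^2$, plain SSD has the best worst-case exponent that any control variate can give, up to a constant. A better worst-case order requires leaving these assumptions, for example through momentum, bias or long steps. The results do not exclude gains on particular functions.

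Three questions remain open. We do not know whether non-quadratic functions extend \eqref{eq:main} beyond $d^2$ queries. We do not know whether a bound in expectation holds for coordinate sketches, or whether the factor $\log\mu$ in Theorem~\ref{thm:mid} is needed.

\appendix
\section{Proofs of main results}

By rescaling $f$ we take $\lambda=1$. In the lower bounds $\gamma\le1/4$, and $d$ exceeds a large absolute constant. Put
\[
n=\lceil d/2\rceil,\qquad b=\lfloor n/10\rfloor\ge n/11,\qquad \bar N=n^2/400,\qquad \delta=1/25 .
\]
With $e_k=\nabla f(x_k)-h_k$ and $\xi_k=(P_kP_k^\top-I)e_k$, the iteration reads
\begin{equation}\label{eq:noise}
x_{k+1}=x_k-\alpha_k\nabla f(x_k)-\alpha_k\xi_k .
\end{equation}

\subsection*{Known results}
Singular values $s_1\ge s_2\ge\cdots$ are listed in decreasing order. The \emph{principal deviations} of a Gaussian vector are the square roots of the eigenvalues of its covariance, in the same order.
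\begin{enumerate}
\item[(K1)] Weyl's inequality: $s_{i+j-1}(X+Y)\le s_i(X)+s_j(Y)$. In particular, $s_j(X+Y)\ge s_{j+i}(X)$ if $Y$ has rank at most $i$.
\item[(K2)] If a Gaussian vector $Z$, with any mean, has $b$ principal deviations at least $\sigma$, then $\E e^{-t\norm Z^2}\le(1+2t\sigma^2)^{-b/2}$ for $t\ge0$. Markov's inequality with $t=27/\sigma^2$ gives $\Prob(\norm Z^2<b\sigma^2/27)\le e^{-b}$.
\item[(K3)] Hypercontractivity \cite{Janson}: a polynomial $p$ of degree at most $j$ in jointly Gaussian variables has $\norm p_{L^q}\le(q-1)^{j/2}\norm p_{L^2}$ for $q\ge2$.
\item[(K4)] An $n\times n$ matrix of independent standard Gaussians has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$ \cite{DS}.
\item[(K5)] Ville's inequality: a nonnegative supermartingale with constant $Z_0>0$ satisfies $\Prob(\sup_kZ_k\ge Z_0/\delta)\le\delta$.
\end{enumerate}

\subsection*{The hard instance}
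Let $G$ be a standard Gaussian element of the space $\mathrm{Sym}_n$ of symmetric matrices with the Frobenius inner product, independent of the seed and the sketches. Equivalently, $G$ is the symmetric part of the matrix in (K4). Write $x=(u,v)\in\R^n\times\R^{d-n}$ and set
\[
f(x)=\tfrac12u^\top Au+\tfrac\gamma2\norm v^2,\qquad A=\tfrac34I+\frac{G}{12\sqrt n},\qquad\norm{u_0}^2=\gamma,\quad\norm{v_0}=1 .
\]
Call $A$ \emph{regular} if $\frac12I\preceq A\preceq I$. This has probability at least $1-e^{-n/2}$. For regular $A$ we have $f\in\mathcal Q$, $f_*=0$ and $f(x_0)\le\gamma$, and hence
\begin{equation}\label{eq:blocks}
\Err_k\ge\tfrac14\max\big\{\norm{u_k}^2/\norm{u_0}^2,\ \norm{v_k}^2\big\}.
\end{equation}

Write $u\odot p=(up^\top+pu^\top)/2$. Apart from known terms, every query returns a multiple of $\ip G{u\odot p}$ for some known $u,p\in\R^n$. Let the \emph{record} consist of the seed and the sketches and answers seen so far. Let $V\subseteq\mathrm{Sym}_n$ be the orthogonal complement of the matrices measured so far.

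Given the record, $G$ is a known matrix plus a standard Gaussian element of $V$. This follows by induction. The next measured matrix $Q$ is determined by the record, and its answer reveals only the component of $G$ along $\mathrm{Proj}_VQ$. That component is independent of the component in $V\cap Q^\perp$. Drawing a sketch reveals nothing about $G$.

Let $s_j(V,u)$ be the singular values of the map $p\mapsto\mathrm{Proj}_V(u\odot p)$. For a known $u$, they are the principal deviations of $Gu$ given the record. If $V'\subseteq V$ arises from at most $i$ further queries, the map changes by rank at most $i$. So (K1) gives
\begin{equation}\label{eq:interlace}
s_j(V',u)\ge s_{j+i}(V,u).
\end{equation}

\subsection*{Three lemmas}
The first lemma says that the vectors whose image is predictable lie near a small subspace. It uses the maximal-volume selection familiar from Auerbach bases and restricted invertibility \cite{NY}.

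\begin{lemma}[The predictable subspace]\label{lem:subspace}
If $V$ has codimension $q\le\bar N$, there is a subspace $W(V)\subseteq\R^n$ of dimension $\lfloor8q/n\rfloor$ such that
\[
\dist(u,W(V))\le3\,s_{5b}(V,u)\qquad\text{for all }u\in\R^n .
\]
\end{lemma}

\begin{proof}
Let $J=\lfloor8q/n\rfloor+1\le n/4$ and $K=\{u:s_{5b}(V,u)\le1\}$. We claim that among any linearly independent $u_1,\dots,u_J\in K$, one lies within distance $3$ of the span of the others. Let $U$ be their span and $u_1^*,\dots,u_J^*\in U$ the dual basis. The distance from $u_i$ to the span of the others is $1/\norm{u_i^*}$.

For each $i$, the inequality $\norm{\mathrm{Proj}_V(u_i\odot p)}_F\le\norm p$ holds on a subspace of dimension at least $n-5b+1>n/2$. Let $(p_{ij})_j$ be an orthonormal basis of its intersection with $U^\perp$. The number $M$ of pairs $(i,j)$ satisfies $M\ge Jn/4>2q$. Put $S_{ij}=u_i\odot p_{ij}$ and $D_{ij}=2u_i^*\odot p_{ij}$. Since every $p_{ij}$ is orthogonal to $U$,
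\[
\ip{D_{ij}}{S_{i'j'}}=\mathbf 1\{(i,j)=(i',j')\},\qquad\norm{D_{ij}}_F=\sqrt2\norm{u_i^*}.
\]
The $M\times M$ matrix with entries $\ip{D_{ij}}{\mathrm{Proj}_VS_{i'j'}}$ therefore differs from the identity by rank at most $q$. Its nuclear norm is thus at least $M-q>M/2$. The nuclear norm of a product is at most the product of the Frobenius norms, which here is at most $\sqrt2M\max_i\norm{u_i^*}$. Hence $\max_i\norm{u_i^*}>1/3$, proving the claim.

For $R\ge1$ the set $K_R=K\cap\{\norm u\le R\}$ is compact and contains the unit ball. Choose $u_1,\dots,u_J\in K_R$ spanning a parallelepiped of maximal volume. Some $u_i$ is within $3$ of the span $W_R$ of the others. By maximality, no point of $K_R$ is farther from $W_R$ than $u_i$ is. Let $W(V)$ be a limit point of $W_R$ in the Grassmannian as $R\to\infty$. Then $K$ lies within $3$ of $W(V)$, and homogeneity finishes the proof.
\end{proof}

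For each $q$ the admissible pairs $(V,W)$ form a compact set, so $W(V)$ can be chosen as a Borel function of $V$.

The second lemma extends (K2) to all vectors of a subspace at once. A net argument would lose a factor depending on the unknown scale of the covariance. We use a smoothed form of the Kac--Rice formula \cite{AW} instead.

\begin{lemma}[Uniform small-ball bound]\label{lem:smallball}
Let $X$ be an $n\times r$ matrix with jointly Gaussian entries of any mean and covariance, where $r\le b/4$. Let $\sigma_j(w)$ be the principal deviations of $Xw$. With probability at least $1-e^{-b}$,
\[
\norm{Xw}\ge40^{-4}\sqrt b\;\sigma_{2b}(w)\qquad\text{for all }w\in\R^r .
\]
\end{lemma}

\begin{proof}
Let $\beta=40^8$. The bad event is that some $y$ has $\sigma_{2b}(y)=1$ and $\beta\norm{Xy}^2<b$. Appending the rows $\tau I_r$ to $X$ leaves the $\sigma_j$ unchanged, and the corresponding bad events increase to the original one as $\tau\downarrow0$. So we may assume that $X$ always has rank $r$.

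Put $\Delta=\det(X^\top X)^{1/2}$ and $\Omega=\{w:\sigma_b(w)\ge1\}$, a nonrandom set. For $t>0$ let $\nu_t$ be the Gaussian probability measure on $\R^r$ with density
\[
(t/2\pi)^{r/2}\,\Delta\,e^{-t\norm{Xw}^2/2}.
\]

\emph{On the bad event, $\nu_\beta(\Omega)$ is not small.} The $\sigma_j(w)$ are the singular values of a matrix that depends linearly on $w$. By (K1), $2=\sigma_{2b}(2y)\le\sigma_b(y+w)+\sigma_b(y-w)$ for every $w$. So one of $y\pm w$ lies in $\Omega$, and symmetry gives $\nu_\beta(\Omega-y)\ge1/2$. The density of the translate of $\nu_\beta$ by $y$, relative to $\nu_\beta$, has second moment $e^{\beta\norm{Xy}^2}\le e^b$. By Cauchy--Schwarz, $\nu_\beta(\Omega)\ge e^{-b}/4$.

\emph{On average, $\nu_\beta(\Omega)$ is small.} Fix $w\in\Omega$ and let $\Sigma$ be the covariance of $Xw$. Let $\tilde\E$ denote expectation after reweighting the law of $X$ by $e^{-\norm{Xw}^2/2}$ and normalizing. The new law is Gaussian. Under it $Xw$ has covariance $\Sigma(I+\Sigma)^{-1}$, which has $b$ eigenvalues at least $1/2$. By (K2),
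\[
\tilde\E\,e^{-(\beta-1)\norm{Xw}^2}\le\beta^{-b/2}.
\]
By the Cauchy--Binet formula, $\Delta^2$ is a sum of squares of polynomials of degree at most $r$. The triangle inequality in $L^2$ and (K3) give $\norm\Delta_{L^4}\le3^{r/2}\norm\Delta_{L^2}$ under the new law. Together with H\"older's inequality $\norm\Delta_{L^2}\le\norm\Delta_{L^1}^{1/3}\norm\Delta_{L^4}^{2/3}$, this yields $\norm\Delta_{L^2}\le3^r\norm\Delta_{L^1}$. Cauchy--Schwarz now gives $\tilde\E[\Delta e^{-(\beta-1)\norm{Xw}^2/2}]\le3^r\beta^{-b/4}\,\tilde\E\Delta$, that is,
\[
\E\big[\Delta e^{-\beta\norm{Xw}^2/2}\big]\le3^r\beta^{-b/4}\,\E\big[\Delta e^{-\norm{Xw}^2/2}\big].
\]
Integrating over $w\in\Omega$,
\[
\E\nu_\beta(\Omega)\le3^r\beta^{r/2-b/4}\,\E\nu_1(\Omega)\le3^{b/4}\beta^{-b/8}.
\]
By Markov's inequality, the bad event has probability at most $4e^b3^{b/4}40^{-b}\le e^{-b}$.
\end{proof}

The third lemma says that Haar noise pushes a vector away from the origin, in a sense strong enough to give bounds in probability.

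\begin{lemma}[Haar noise repels]\label{lem:noise}
Let $P$ be as in \textup{(A0)}, let $e\in\R^d$, and put $\xi=(PP^\top-I)e$. Let $L$ be an orthogonal projector of rank at least $d/4$, and let $y$ lie in its range. For an absolute constant $c_0>0$,
\[
\E\norm{y+L\xi}^{-1/4}\le\big(\norm y^2+c_0(\rho-1)\norm e^2\big)^{-1/8}.
\]
\end{lemma}

\begin{proof}
If $\ell=d$ or $e=0$, then $\xi=0$. Otherwise rescale so that $(\rho-1)\norm e^2=1$. Write $y=Y\hat y$, where $Y\ge0$ and $\hat y$ is a unit vector in the range of $L$. Let $E$ be the subspace of that range orthogonal to both $e$ and $\hat y$, so that $\dim E\ge d/8$. With $a=\ip{\hat y}\xi$ and $z=\norm{\mathrm{Proj}_E\,\xi}$,
\[
\norm{y+L\xi}^{-1/4}\le F:=\big((Y+a)^2+z^2\big)^{-1/8}.
\]

We first show that, for an absolute constant $C_0$,
\begin{equation}\label{eq:moments}
\E a=0,\qquad\norm a_{L^8}\le\theta:=C_0/\sqrt d,\qquad\E z^{-1/2}\le C_0 .
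\end{equation}
The first statement holds because $\E\xi=0$. By rotation invariance,
\[
\xi=\rho(B-\ell/d)\,e+\rho\sqrt{B(1-B)}\,\norm e\,\omega,\qquad B=\frac{\chi}{\chi+\chi'} .
\]
Here $\chi$ and $\chi'$ are chi-square with $\ell$ and $d-\ell$ degrees of freedom, $\omega$ is uniform on the unit sphere of $e^\perp$, and the three are independent. The sum $\chi+\chi'$ has mean $d$ and is independent of $B$.

The product $(\chi+\chi')(B-\ell/d)=(1-\ell/d)\chi-(\ell/d)\chi'$ is a centered quadratic in Gaussians with variance $2\ell(d-\ell)/d$. By (K3) and independence,
\[
\rho\norm{B-\ell/d}_{L^8}\le7\sqrt{2(\rho-1)/d}.
\]
Next, $(\chi+\chi')\sqrt{B(1-B)}=\sqrt{\chi\chi'}$. A chi-square variable with $j\ge1$ degrees of freedom has $L^4$ norm at most $Cj$, and its moment of order $-1/4$ is at most $Cj^{-1/4}$. Also $\E(\chi+\chi')^{-1/2}\ge d^{-1/2}$ by Jensen's inequality. Hence $\Lambda=\rho\sqrt{B(1-B)}\norm e$ satisfies $\norm\Lambda_{L^8}\le C$ and $\E\Lambda^{-1/2}\le C$. Finally, $\norm{\ip{\hat y}\omega}_{L^8}\le C/\sqrt d$ and $\E\norm{\mathrm{Proj}_E\,\omega}^{-1/2}\le C$. Since $z=\Lambda\norm{\mathrm{Proj}_E\,\omega}$, this proves \eqref{eq:moments}.

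Choose constants $y_0,z_0>0$ with $(2y_0^2)^{-1/8}=C_0^{1/2}$ and $C_0z_0^{1/2}=1/4$. If $Y\le y_0$, then $\E F\le\E z^{-1/4}\le C_0^{1/2}\le(Y^2+y_0^2)^{-1/8}$, as required.

Now let $Y>y_0$. For large $d$ we have $\Prob(|a|>Y/2)\le(2\theta/Y)^8\le1/4$, and $\Prob(z<z_0)\le1/4$. On the event $|a|\le Y/2$,
\[
F\le(Y+a)^{-1/4}-c_1Y^{-9/4}\,\mathbf 1\{z\ge z_0\},
\]
where $c_1>0$ depends only on $y_0$ and $z_0$. For $|s|\le1/2$ we have $(1+s)^{-1/4}\le1-s/4+s^2$, and the right side is positive for all real $s$. On the event $|a|>Y/2$ we use $F\le z^{-1/4}$ and Cauchy--Schwarz. Altogether,
\[
\E F\le Y^{-1/4}\Big(1+\frac{\theta^2}{Y^2}\Big)-\frac{c_1}2Y^{-9/4}+C_0^{1/2}\Big(\frac{2\theta}Y\Big)^4\le Y^{-1/4}\Big(1-\frac{c_1}{4Y^2}\Big)
\]
once $d$ is large. The last expression is at most $(Y^2+2c_1)^{-1/8}$, because $(1+t)^{-1/8}\ge1-t/8$. Take $c_0=\min\{y_0^2,2c_1\}$.
\end{proof}

\subsection*{Growth of the potential}
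The next proposition is the core of both lower bounds. The parameter $\zeta$ is used only in the analysis.

\begin{proposition}\label{prop:growth}
There is an absolute constant $C_1\ge2$ with the following property. Assume \textup{(A0)} and \textup{(A1)}, with $\ell\le b$ and $\alpha_k\ge0$. Fix $\zeta\ge1$ and put $\Theta=(1+C_1\zeta^2/\rho)^{1/2}$. With probability at least $1-\delta-1/50$, the matrix $A$ is regular and
\begin{equation}\label{eq:growth}
\norm{u_k}\ge\delta^4\norm{u_0}\,(C_1\zeta)^{-N_k/b}\prod_{j<k}\frac{1+\zeta\alpha_j}{\Theta}\qquad\text{for all $k$ with }N_k\le\bar N .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the subspaces.} Call a single additional query, or a complete iteration, a \emph{move}. We maintain a subspace $W$, initially $\{0\}$. After any move that brings the number of queries since the last renewal (or since the start) to at least $b$, we \emph{renew} it:
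\[
W\leftarrow W(V)+\spn\{u\},
\]
where $V$ is the current unmeasured subspace and $u$ is the first block of the newest iterate. We stop once more than $\bar N$ queries have been made.

Consecutive renewals are between $b$ and $2b$ queries apart. The subspace $W$ is determined by the record, and $\dim W\le8\bar N/n+1\le b/4$. If $V$ denotes the unmeasured subspace at the last renewal (or at the start), Lemma~\ref{lem:subspace} gives
\begin{equation}\label{eq:W}
\dist(w,W)\le3s_{5b}(V,w)\qquad\text{for all }w .
\end{equation}
Let $W_k$ be the subspace in force when $P_k$ is drawn, and $R_k$ the number of renewals before that moment. Put $W_{-1}=\{0\}$ and $R_{-1}=0$.

\emph{Step 2: two likely events.} Condition on the record at the moment $h_k$ is chosen. Fewer than $b$ queries have been made since the last renewal, and the first block of $e_k$ is $Au_k$ minus a known vector. By \eqref{eq:interlace} and \eqref{eq:W}, it has $b$ principal deviations at least $\dist(u_k,W_k)/(36\sqrt n)$. By (K2), except with probability $e^{-b}$,
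\begin{equation}\label{eq:T1}
\dist(u_k,W_k)\le C_2\norm{e_k},
\end{equation}
where $C_2$ is an absolute constant.

Next condition on the record at a renewal that replaces $(V,W)$ by $(V',W')$. Apply Lemma~\ref{lem:smallball} to the map $X=\mathrm{Proj}_{W'^\perp}G$ restricted to $W'$. The projection differs from the identity by rank at most $b$. So (K1), \eqref{eq:interlace} and \eqref{eq:W} give, for $w\in W'$,
\[
\sigma_{2b}(w)\ge s_{3b}(V',w)\ge s_{5b}(V,w)\ge\tfrac13\dist(w,W).
\]
Moreover $\dist(Aw,W')=\norm{Xw}/(12\sqrt n)$. After enlarging $C_2$, we have, except with probability $e^{-b}$,
\begin{equation}\label{eq:T2}
\dist(w,W)\le C_2\dist(Aw,W')\qquad\text{for all }w\in W' .
\end{equation}

There are at most $2\bar N+1$ such events. So with probability at least $1-(2\bar N+1)e^{-b}-e^{-n/2}\ge49/50$, all of them hold and $A$ is regular.

Let $\mathcal A_k$ be the $\sigma$-algebra generated by $G$, the seed and $P_0,\dots,P_{k-1}$. It determines everything that happens before $P_k$ is drawn, and it is independent of $P_k$. Let $\mathcal G_k\in\mathcal A_k$ be the event that $A$ is regular, that $P_k$ is drawn after at most $\bar N$ queries, and that \eqref{eq:T1} and \eqref{eq:T2} have held at every iteration and renewal up to that moment. These events decrease in $k$.

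\emph{Step 3: a renewal loses a bounded factor.} Define
\[
\phi(u,W)=\dist\big(u,(A+\zeta I)W\big)\le\norm u .
\]
Suppose that $A$ is regular, so that $\norm{A+\zeta I}\le2\zeta$. Consider a renewal from $W$ to $W'\ni u$ at which \eqref{eq:T2} holds, and let $w\in W'$ attain $\phi(u,W')$. Since $u-\zeta w\in W'$,
\[
\dist(Aw,W')\le\norm{Aw-(u-\zeta w)}=\phi(u,W').
\]
Replacing $w$ by its projection onto $W$ and using \eqref{eq:T2},
\[
\phi(u,W)\le\phi(u,W')+2\zeta\dist(w,W)\le(1+2C_2\zeta)\,\phi(u,W').
\]
All renewals between the draws of $P_{k-1}$ and $P_k$ use $u=u_k$. So if $C_1\ge1+2C_2$, then on $\mathcal G_k$,
\begin{equation}\label{eq:renew}
\phi(u_k,W_k)\ge(C_1\zeta)^{-(R_k-R_{k-1})}\,\phi(u_k,W_{k-1}).
\end{equation}

\emph{Step 4: an iteration gains a factor.} Condition on $\mathcal A_k$ and assume $\mathcal G_k$. Identify $\R^n$ with the first block of $\R^d$. Let $L$ project onto the orthogonal complement of $(A+\zeta I)W_k$ within that block. Its rank is at least $n-b/4\ge d/4$. By \eqref{eq:noise},
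\[
Lu_{k+1}=y-\alpha_kL\xi_k,\qquad y=(1+\zeta\alpha_k)Lu_k-\alpha_kL(A+\zeta I)u_k .
\]
The map $L(A+\zeta I)$ vanishes on $W_k$. So by \eqref{eq:T1}, $\norm{L(A+\zeta I)u_k}\le2\zeta\dist(u_k,W_k)\le2C_2\zeta\norm{e_k}$. Using the triangle inequality and then Cauchy--Schwarz,
\[
(1+\zeta\alpha_k)\,\phi(u_k,W_k)\le\norm y+2C_2\zeta\alpha_k\norm{e_k}\le\Theta\,\big(\norm y^2+c_0(\rho-1)\alpha_k^2\norm{e_k}^2\big)^{1/2},
\]
provided $C_1\ge8C_2^2/c_0$. Here we used $\rho-1\ge\rho/2$. Lemma~\ref{lem:noise}, applied with $e=-\alpha_ke_k$, now yields
\begin{equation}\label{eq:step}
\E\big[\phi(u_{k+1},W_k)^{-1/4}\mid\mathcal A_k\big]\le\Big(\frac{1+\zeta\alpha_k}{\Theta}\,\phi(u_k,W_k)\Big)^{-1/4}.
\end{equation}

\emph{Step 5: a supermartingale.} Let $Z_0=\norm{u_0}^{-1/4}$. Let $Z_{k+1}=0$ outside $\mathcal G_k$, and on $\mathcal G_k$ let
\[
Z_{k+1}=\Big(\phi(u_{k+1},W_k)\,(C_1\zeta)^{R_k}\prod_{j\le k}\frac{\Theta}{1+\zeta\alpha_j}\Big)^{-1/4}.
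\]
By \eqref{eq:step} and \eqref{eq:renew}, $\E[Z_{k+1}\mid\mathcal A_k]\le Z_k$. By (K5), with probability at least $1-\delta$ we have $Z_k<Z_0/\delta$ for all $k$. On the event of Step 2, $\mathcal G_k$ holds whenever $N_{k+1}\le\bar N$. Since $R_k\le N_{k+1}/b$ and $\phi(u_{k+1},W_k)\le\norm{u_{k+1}}$, this gives \eqref{eq:growth}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
Apply Lemma~\ref{lem:noise} to \eqref{eq:noise}, with $L$ the projector onto the second block. It gives
\[
\E\big[\norm{v_{k+1}}^{-1/4}\mid\mathcal A_k\big]\le\big((1-\gamma\alpha_k)\norm{v_k}\big)^{-1/4},
\]
where $\mathcal A_k$ is as above. Since $\gamma\alpha_k\le1/2$, we have $1-\gamma\alpha_k\ge e^{-2\gamma\alpha_k}$. So $(e^{2\gamma t_k}\norm{v_k})^{-1/4}$ is a supermartingale, for every $\ell$. By (K5), with probability at least $1-\delta$,
\begin{equation}\label{eq:slow}
\norm{v_k}\ge\delta^4e^{-2\gamma t_k}\qquad\text{for all }k .
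\end{equation}
For regular $A$, this and \eqref{eq:blocks} give (i).

For (ii), first let $\ell\le b$ and take $\zeta=1$ in Proposition~\ref{prop:growth}. We have $\log(1+\alpha)\ge\alpha/2$ on $[0,2]$, and $k\log\Theta\le C_1k\ell/(2d)\le C_1N_k/(2d)$. Also $b\ge d/22$. Hence, for an absolute $C$ and all $k$ with $N_k\le\bar N$,
\[
\norm{u_k}^2/\norm{u_0}^2\ge\delta^8\exp(t_k-CN_k/d).
\]
By \eqref{eq:blocks} this is (ii), since $\bar N\ge d^2/1600$.

If instead $\ell>b$, then $t_k\le2k\le44N_k/d$. For $C\ge88$ this gives $t_k-CN_k/d\le-t_k\le-4\gamma t_k$, so (ii) follows from (i).

In both cases, with probability at least $1-2\delta-1/50=9/10$, the matrix $A$ is regular and (i) and (ii) hold. By Fubini's theorem, some fixed regular $A$ achieves the same probability. Finally, \eqref{eq:main} follows from (ii) when $t_k\ge CN_k/d$, and from (i) otherwise. \qed

\subsection*{Proof of Corollary \ref{cor:complexity}}
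Take $\eps_0=\min\{c^2,1/2\}$, with $c$ from Theorem~\ref{thm:main}, and suppose that a method succeeds with budget $N$. On the function given by the theorem, the event of success meets the event of the theorem.

Since $t_k\le2N/\ell$, part (i) gives $N\ge\ell\kappa\log(1/\eps)/16$. By \eqref{eq:main}, either $N>cd^2$ or $N\ge d\kappa\log(1/\eps)/(8C)$. Together these give the lower bound.

For the upper bound, \eqref{eq:ssd} and Markov's inequality give the first term. For the second, $d+1$ full gradients determine the affine map $\nabla f$. After that, the choice $h_k=\nabla f(x_k)$ and $\alpha_k=1$ is gradient descent. It needs $O(\kappa\log(1/\eps))$ iterations of $\ell$ queries each. \qed

\subsection*{Proof of Theorem \ref{thm:mid}}
The step sizes satisfy (A2). Let $\mu_0=\max\{5,2C_1\}$. For $2\le\mu\le\mu_0$, the ratio $(\log\mu)/\mu$ is bounded below, and the claim follows from \eqref{eq:main}.

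Let $\mu>\mu_0$. Then $\ell\le d/25\le b$, so Proposition~\ref{prop:growth} applies. Take $\zeta=\mu/\mu_0$. The upper bound on the step size gives $\zeta\alpha_j\le1$, so $\log(1+\zeta\alpha_j)\ge\zeta\alpha_j/2$. The lower bound gives $\zeta/\rho\le\alpha_j/\mu_0$, so
\[
\log\Theta\le\frac{C_1\zeta^2}{2\rho}\le\frac{\zeta\alpha_j}4 .
\]
Thus, with probability at least $9/10$, the matrix $A$ is regular, \eqref{eq:slow} holds, and
\[
\frac{\norm{u_k}}{\norm{u_0}}\ge\delta^4\exp\Big(\frac{\zeta t_k}4-\frac{N_k}b\log(C_1\zeta)\Big)\qquad\text{whenever }N_k\le\bar N .
\]
If the exponent is nonnegative, \eqref{eq:blocks} gives $\Err_k\ge\delta^8/4$. Otherwise $t_k\le C(\log\mu/\mu)N_k/d$, and the claim follows from \eqref{eq:slow} and \eqref{eq:blocks}. As before, we then fix a regular $A$. \qed

\subsection*{Proof of Proposition \ref{prop:upper}}
Since $\alpha\rho\ge1$, we have $m\le\rho$, so an epoch costs $d+m\ell\le2d$ queries. Also $\alpha m\ge\max\{\alpha,1/(8\alpha\rho)\}\ge1/(8\mu)$. It therefore suffices to show that an epoch started at any $x_0$ satisfies
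\begin{equation}\label{eq:epoch}
\E f(x_m)-f_*\le(1-\alpha\gamma m/4)(f(x_0)-f_*).
\end{equation}
If $m=1$, the epoch is an exact gradient step with $\alpha\le1$, and \eqref{eq:epoch} is standard. Otherwise $\alpha^2\rho m\le1/4$ and $\alpha m\le1/4$.

Put $g_k=\nabla f(x_k)$, $\Gamma=\sum_{k<m}\E\norm{g_k}^2$ and $S=\sum_{k<m}\E\norm{x_k-x_0}^2$. The $\xi_k$ are martingale differences, and $\E\norm{\xi_k}^2\le\rho\,\E\norm{x_k-x_0}^2$. Summing \eqref{eq:noise} gives, for $k<m$,
\[
\E\norm{x_k-x_0}^2\le2\alpha^2m\Gamma+2\alpha^2\rho S .
\]
Hence $S\le2\alpha^2m^2\Gamma+S/2$, and so $S\le4\alpha^2m^2\Gamma$. In particular $S\le\Gamma$ and $\alpha\rho S\le\alpha m\Gamma\le\Gamma/4$. Smoothness then gives
\[
\E f(x_m)\le f(x_0)-\alpha\Gamma+\tfrac12\alpha^2(\Gamma+\rho S)\le f(x_0)-\tfrac12\alpha\Gamma .
\]
Finally, $m\norm{g_0}^2\le2\Gamma+2S\le4\Gamma$ and $\norm{g_0}^2\ge2\gamma(f(x_0)-f_*)$. This proves \eqref{eq:epoch}. \qed

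\end{document}
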